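\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{enumerate}
\usepackage[T1]{fontenc}
\usepackage{hyperref}
\usepackage{ntheorem}

\title{Best and worst information regimes\\ for Maker-Breaker on Galton-Watson trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\theoremstyle{break}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theorembodyfont{\upshape}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newenvironment{proof}[1][Proof]{\par\noindent{\sc #1:}}{\hfill$\square$\par\vspace{1em}}
\newenvironment{preview}[1]{\par\medskip\noindent\textbf{#1}\par\noindent\itshape}{\par\medskip}

\newcommand\IN{\mathbb{N}}
\newcommand\IE{\mathbb{E}}
\newcommand\Prob{\mathbb{P}}
\newcommand\rt{\mathbf{0}}
\newcommand\pM{p^{\mathrm{M}}}
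\newcommand\pB{p^{\mathrm{B}}}
\newcommand\pN{p^{\emptyset}}
\newcommand\pF{p^{\mathrm{full}}}
\newcommand\e{\mathrm{e}}
\newcommand\cE{\mathcal{E}}
\renewcommand\epsilon{\varepsilon}
\renewcommand\phi{\varphi}

\begin{document}
\maketitle

\begin{abstract}
Maker and Breaker alternately fixate and delete edges of a Galton-Watson tree with offspring number $\xi$, and Maker wants an infinite path from the root. We ask which ways of informing the players about the unexplored tree are best and worst for her. If only Maker sees the tree, we solve the game exactly. It follows that on trees without leaves, no regime is better for her than the one that reveals nothing. Revealing everything is not the opposite extreme. If a node has $n$ children with probability $r$ and one child otherwise, the critical $r$ is of order $1/n$ both without information and with full information. We show that it is $(1+o(1))\sqrt{2/n}$ if only Breaker sees the tree, and also in a regime that shows both players the same randomized labels. For an arbitrary offspring distribution, whether Maker has a chance in every regime is decided, up to an absolute constant factor, by $\sup_{d\geq2}\sum_{k=d}^{d^2}\Prob(\xi\geq k)^2$.
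\end{abstract}

\noindent
\textbf{Keywords:} Maker-Breaker game, Galton-Watson tree, incomplete information, random strategy, phase transition.\\[0.5em]
\textbf{MSC2020:} 05C57, 91A43, 60J80, 91A27

\section{Introduction}
In a Maker-Breaker game, two players take turns claiming elements of a board. Maker tries to assemble a prescribed structure and Breaker tries to stop her. The classical theory assumes that both know the board. If the board is random and is uncovered during play, the outcome also depends on who is told what, and when.

Galton-Watson trees are a convenient setting for studying this dependence. Vilkas \cite{V} considered the game in which Maker needs an infinite path from the root and each visible node $v$ displays some information $I(v)$. He analyzed three regimes, in which $I(v)$ is nothing, the size of the subtree below $v$, or this entire subtree. Comparing them, he suggested that additional information favors Breaker.

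Here we let the regime vary and ask for its extremes. \emph{Does the outcome always lie between the outcomes with no information and with full information? If not, how large must the tree be for Maker to have a chance whatever the players are told?} The answer to the first question is no, even if both players are always told the same. The answer to the second depends on the squares of the tail probabilities of the offspring distribution. Neither an infinite mean nor the presence of an infinite binary subtree is enough.

\subsection{Main results}
Let $\xi$ be the offspring number, $p_k=\Prob(\xi=k)$ and $\mu=\IE\xi$. Breaker starts, all moves are public, and only edges leaving Maker's root component are played. We write $p$ for Breaker's winning probability. A superscript $\emptyset$, full, M or B indicates that the tree is shown to neither player, to both, to Maker only or to Breaker only. Every regime satisfies $\pM\leq p\leq\pB$. So Maker has a chance in some regime if and only if $\pM<1$, and in every regime if and only if $\pB<1$. A regime is \emph{symmetric} if both players see the same labels. Labels may be randomized.

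The lower extreme can be determined for every distribution.

\begin{preview}{Theorem \ref{maker}}
The value $\pM$ is the extinction probability of the branching process with offspring number $(\xi-1)^+$. If $p_0=0$, then $\pM=\pN$.
\end{preview}

For the upper extreme, consider first the one-or-many distribution $p_n=r=1-p_1$. Its critical $r$ is $1/(n-1)$ without information and about $3.35/n$ with full information. In the worst regime it is asymptotic to $\sqrt{2/n}$.

\begin{preview}{Theorem \ref{oom}}
Let $p_n=r=1-p_0-p_1$. If $nr^2<2(1-r)^2$, then $\pB=1$. If $n\to\infty$ and $nr^2\to2c\in(0,\infty)$, then $(1-\pB)/r$ converges to the largest solution $\zeta$ of
\[1-\zeta=\e^{-c\zeta}.\]
For $p_0=0$, both statements also hold in a suitable symmetric regime.
\end{preview}

For general distributions there is a criterion without any moment or regularity assumption.

\begin{preview}{Corollary \ref{universal}}
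There are absolute constants $c,C>0$ such that the quantity
\[\sup_{d\geq2}\ \sum_{k=d}^{d^2}\Prob(\xi\geq k)^2\]
forces $\pB=1$ if it is less than $c$, and $\pB<1$ if it exceeds $C$.
\end{preview}

This follows from Theorem \ref{general}, which has explicit constants. That theorem also shows that, among distributions with $\Prob(\xi\geq2)$ small, the critical tail is
\[\Prob(\xi\geq k)\sim\sqrt{\frac{2}{\e\ln 2}}\cdot\frac{1}{\sqrt{k\ln k}},\]
in the sense of Corollary \ref{tail}.

The failure of monotonicity does not require large degrees. For Poisson, geometric and binomial distributions (with at least three trials) there is an interval of parameters on which $\pN<1$ and $\pF<1$, while Breaker wins almost surely in some symmetric regime (Corollary \ref{standard}). We do not determine the exact threshold of $\pB$ for these families. Our symmetric regimes are built for the purpose, and we make no such claim about any of the particular regimes proposed in \cite{V}.

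\subsection{Related work}
The game of escaping to infinity was studied on deterministic graphs by Day and Falgas-Ravry \cite{DFR}. The work closest to ours is that of Vilkas \cite{V}, from which we take the model and two facts recalled in Section \ref{prelim}. He names unequal information as a possible generalization, and points out that the players can then learn from each other's moves. His fully revealed game reduces to the existence of a binary subtree, a problem solved by Dekking \cite{Dek} and extended by Pakes and Dekking \cite{PD}.

Random play against a perfectly informed Breaker goes back at least to Bednarska and \L uczak \cite{BL}. Games on complete graphs in which one player is forced to move at random were analyzed by Krivelevich and Kronenberg \cite{KK} and by Groschwitz and Szab\'o \cite{GS}. We borrow from \cite{GS} the device of encoding random moves by an order drawn in advance. Clemens et al.\ \cite{Phantom} study games on a known board in which Breaker's moves are hidden. In our setting the moves are public and the board is hidden, and the uninformed player may use any strategy.

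Games with one informed player are the subject of Aumann and Maschler \cite{AM}, and optimizing over what is disclosed is the viewpoint of Kamenica and Gentzkow \cite{KG}. Three further ideas come from elsewhere. Proposition \ref{ES} is the potential argument of Erd\H{o}s and Selfridge \cite{ES}, applied to conditional expectations. The labels in Section \ref{sym} are an elementary form of threshold secret sharing, a notion due to Blakley and to Shamir \cite{Shamir}. The factor $1/\e$ in Theorem \ref{general} and the test functions that produce it are familiar from the oscillation theory of delay equations \cite{GL}.

\section{Preliminaries}\label{prelim}
\subsection{The tree and the game}
Let $T$ be a Galton-Watson (GW) tree with root $\rt$ and almost surely finite offspring number $\xi$. We write $g(x)=\IE x^\xi$ and
\[t_k=\Prob(\xi\geq k).\]
The node $v$ has $\xi_v$ children, with addresses $v1,v2,\dots$, and we call $i$ the \emph{position} of $vi$. The subtree rooted in $v$ is $T_v$. We assume $t_2>0$, since otherwise Breaker wins immediately.

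At the start, the root is the only \emph{internal} node. A child of an internal node is \emph{external} as long as the edge to its parent has not been played. In each round Breaker deletes an external node, and then Maker fixates one, which becomes internal. A node is \emph{visible} once its parent is internal, and the root is always visible. Both players see all visible nodes and all moves. Breaker wins if at some point no external node is left. Otherwise Maker wins, and by K\H{o}nig's lemma the internal nodes then contain an infinite path.

\subsection{Information regimes}
A \emph{regime} consists of labels $I_{\mathrm M}(v)$ and $I_{\mathrm B}(v)$, shown to Maker and Breaker respectively when $v$ becomes visible. The labels are measurable functions of $T_v$ and of auxiliary i.i.d.\ variables attached to the addresses that begin with $v$. The regime is \emph{symmetric} if $I_{\mathrm M}=I_{\mathrm B}=:I$. The players know the regime and the distribution of $\xi$, and may randomize privately. We set
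\[p=\sup_{\text{Breaker}}\ \inf_{\text{Maker}}\ \Prob(\text{Breaker wins}),\]
where the supremum and infimum run over strategies. A player who knows $T$ can simulate any labels, and any player can ignore labels. Hence
\begin{equation}\label{sandwich}
\pM\leq p\leq\pB\quad\text{in every regime.}
\end{equation}

We use two facts from \cite{V}. First, without information the number of external nodes is a random walk with steps $\xi-2$. Unless $p_2=1$, this gives $\pN<1$ exactly when $\mu>2$. Second, with full information Maker wins exactly when $T$ contains an infinite complete binary tree rooted in $\rt$. By \cite{Dek}, the probability $1-\pF$ of this event is the largest fixed point in $[0,1]$ of
\begin{equation}\label{f}
f(y)=\Prob\big(\mathrm{Bin}(\xi,y)\geq2\big)=1-g(1-y)-y\,g'(1-y).
\end{equation}

\section{Only Maker sees the tree}
An informed Maker can avoid leaves. It turns out that nothing else she knows is of use to her.

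\begin{theorem}\label{maker}
The value $\pM$ is the extinction probability of the branching process with offspring number $(\xi-1)^+$, that is, the smallest solution in $[0,1]$ of
\[x=p_0+\sum_{k\geq1}p_k\,x^{k-1}.\]
If $p_2\neq1$, then $\pM<1$ if and only if $\mu+p_0>2$. If $p_0=0$, then $\pM=\pN$.
\end{theorem}

\begin{proof}
Let Breaker always delete the first child of the node that became internal last, and move arbitrarily if that node is a leaf. This confines Maker to the subtree obtained by removing all first children, which is a GW-tree with offspring number $(\xi-1)^+$.

For the converse, Maker \emph{inspects} a node by looking up its number of children. The root counts as the first inspected node. In each turn she inspects uninspected external nodes in lexicographic order until she finds one that is not a leaf, and fixates it. She resigns if she runs out of nodes to inspect. Everything Breaker sees, and hence the choice of the next node to inspect, is determined by the results of earlier inspections and by his private randomness. The results $\xi_1,\xi_2,\dots$ are therefore i.i.d.\ copies of $\xi$. (If the process stops, extend the sequence by independent copies.)

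An inspection with result $k\geq1$ changes the number of uninspected external nodes by $k-1$ and is followed by one deletion. An inspection with result $0$ changes it by $-1$ and is not followed by a deletion. So when inspection $n+1$ is due, this number is at least
\[1+\sum_{i=1}^n\big((\xi_i-1)^+-1\big).\]
Maker wins if this walk stays positive. It is the exploration walk of a GW-tree with offspring number $(\xi-1)^+$, which proves the formula.

The second claim follows from $\IE(\xi-1)^+=\mu-1+p_0$. If $p_0=0$, neither strategy needs any labels, so $\pN=\pM$.
\end{proof}

Leaves can thus give Maker a chance although $\mu<2$. This requires that her information be private.

\begin{proposition}\label{ES}
If $\mu<2$, then $p=1$ in every symmetric regime.
\end{proposition}

\begin{proof}
Fix $N\geq1$. Give a node $v$ in generation $j$ the weight $2^{-(N-j+1)}$ times the number of nodes of $T_v$ that lie in generation $N$ of $T$. Let $\Phi$ be the total weight of the external nodes plus the number of internal nodes in generation $N$. Initially $\IE\Phi=(\mu/2)^N$. Deleting a node lowers $\Phi$ by its weight, and fixating it raises $\Phi$ by the same amount.

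Let Breaker delete an external node of largest conditional expected weight, given the common information. His move reveals no new label, so Maker's reply gains no more in conditional expectation. Hence $\IE\Phi\leq(\mu/2)^N$ after every round. This bounds the probability that Maker ever reaches generation $N$, and $N$ was arbitrary.
\end{proof}

\begin{example}[Poisson distribution]
For $\xi\sim\mathrm{Poi}(\lambda)$, Maker has a chance in some regime if and only if $\lambda+\e^{-\lambda}>2$, that is, $\lambda>1.8414\dots$ Among symmetric regimes the lowest threshold is $2$, attained by revealing nothing.
\end{example}

\section{Only Breaker sees the tree}\label{breaker}
We give one strategy for each player. Breaker removes the valuable children of a node in decreasing order of value, using the moves that Maker wastes on their worthless siblings. Maker answers each deletion by fixating a random sibling.

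\subsection{A strategy for Breaker}
Call a node \emph{branching} if it has at least two children. Call it \emph{idle} if it is not branching and has no branching child. The probability of being idle is
\[\iota=p_0+p_1(p_0+p_1)\geq(1-t_2)^2.\]
We will also use the \emph{narrow convention}, under which leaves do not count as idle and $\iota=p_1(p_0+p_1)$. The two lemmas in this subsection hold under either convention. For $p_0=0$ the conventions agree.

Attach i.i.d.\ marks to the nodes, including a variable $U_v$ that is uniform on $(0,1)$. A \emph{score} $D(v)$ is a real function of the marked tree $T_v$ that does not change when children are reordered. Let $u_1(v),u_2(v),\dots$ be the branching children of $v$ in order of decreasing score, with ties broken by $U$. Finally, let $(\sigma_v)$ be further independent uniform variables on $(0,1)$.

\begin{definition}
The node $u_j(v)$ is \emph{exposed} if at most $j-2$ idle children of $v$ have a smaller $\sigma$-value than it has. In particular, $u_1(v)$ is never exposed. Let $\cE$ consist of the root and all nodes that can be reached from it by stepping only to exposed children.
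\end{definition}

\begin{lemma}\label{clean}
For every score, $\pB\geq\Prob(\cE\text{ is finite})$.
\end{lemma}

\begin{proof}
Treat the root as fixated just before the first move. After a node $v$ has been fixated, Breaker acts as follows.
\begin{enumerate}[(i)]
\item If $v$ has a branching child, he deletes $u_1(v)$.
\item If $v$ is idle, and is the $j$-th idle child of its parent $w$ to be fixated, he deletes $u_{j+1}(w)$, provided that this node exists and is still external.
\end{enumerate}
In all other cases he passes. Passes do no harm. In the actual game he deletes the lexicographically first external node instead, and continues as if he had passed. He does the same if a prescribed deletion has already been made in this way. The actual history is then a function of the history with passes, and each of Maker's moves is also legal in the game with passes. It therefore suffices to analyze the latter.

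Generate $T$ by drawing a marked GW-tree $T^\circ$ and arranging the children of each node in an independent uniformly random order. Scores and idleness are determined by $T^\circ$. Fix $T^\circ$ and Maker's private randomness. We use only the following property of her information:
\begin{equation}\label{blind}
\begin{gathered}
\text{her move is determined by $T^\circ$ and by}\\
\text{the sequence of played nodes with their positions.}
\end{gathered}
\end{equation}
Breaker chooses a node of $T^\circ$ on the basis of the same data, and his move reveals its position. Maker chooses a position, and her move reveals which node occupies it. By induction, given the history, the unplayed children of each node are assigned uniformly to the vacant positions, independently for different parents. Whichever position below $v$ Maker chooses, she thus receives a uniformly random unplayed child of $v$. The play has the same distribution if she always receives the unplayed child with the smallest $\sigma$-value. Indeed, under this rule the $\sigma$-order of the unplayed children remains uniform, given the history. We use this representation.

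Suppose that Maker fixates $u_j(v)$. Then $j\geq2$ by (i), and by (ii) she has previously fixated at most $j-2$ idle children of $v$. Idle nodes are never deleted, so these include all idle children with a smaller $\sigma$-value. Hence every internal branching node other than the root is exposed and has a branching parent. As $p_1<1$, almost surely every infinite path of $T$ contains infinitely many branching nodes. An infinite internal path from the root therefore consists of branching nodes only, and lies in $\cE$.
\end{proof}

The next bound does not depend on the size of the family. It is the source of the squared probabilities in our results: for Maker to obtain a rare child, its parent must also have a better one.

\begin{lemma}\label{expose}
Let $\iota>0$. Condition on $\xi_v=n$ and on the marked subtree of the child $u$ in a given position, and suppose that $u$ is branching. Let $s$ be the probability that an independent node is branching and ranks above $u$. Then $u$ is exposed with conditional probability at most $s/\iota$.
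\end{lemma}

\begin{proof}
We may assume $n\geq2$. Let $J$ be the number of branching siblings that rank above $u$, and $L$ the number of idle siblings. The number of idle siblings with a smaller $\sigma$-value than $u$ is uniform on $\{0,\dots,L\}$, and $u$ is exposed if and only if it is less than $J$. The probability in question is thus at most
\[\IE\frac{J}{L+1}=(n-1)\,s\cdot\IE\frac{1}{1+\mathrm{Bin}(n-2,\iota)}=s\cdot\frac{1-(1-\iota)^{n-1}}{\iota},\]
which does not exceed $s/\iota$.
\end{proof}

\subsection{A strategy for Maker}
In the \emph{random sibling strategy}, Maker answers a deletion by fixating a uniformly random external sibling of the deleted node. If there is none, she fixates an arbitrary external node. This requires no knowledge of the tree or of its distribution.

For a function $x$ from the nodes to $[0,1]$ and a finite set $A$ of nodes, put
\[Q(A)=\sum_{\{u,u'\}\subseteq A,\ u\neq u'}\min\{x(u),x(u')\}.\]

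\begin{lemma}\label{sibling}
Fix a locally finite tree and a function $x$ that vanishes on its leaves. Suppose that every other node $v$ has a set $A_v$ of children with
\begin{equation}\label{sub}
1-x(v)\geq\exp\Big(-\frac{Q(A_v)}{\xi_v+|A_v|}\Big).
\end{equation}
Then the random sibling strategy wins with probability at least $x(\rt)$ against every strategy of Breaker.
\end{lemma}

\begin{proof}
Write $n_v=\xi_v+|A_v|$, let $F_v$ be the set of currently external members of $A_v$, and set
\[\Phi=\prod_{v}\exp\big(-Q(F_v)/n_v\big),\]
where $v$ runs over the internal nodes that are not leaves. Initially $\Phi\leq1-x(\rt)$, and $\Phi=1$ once Breaker has won. It suffices to show that $\Phi$ is a supermartingale from round to round.

For a child $u$ of $v$, let $y(u)=x(u)$ if $u\in A_v$ and $y(u)=0$ otherwise. Fixating $u$ lowers $Q(F_v)$ by at most $|A_v|\,y(u)$. By \eqref{sub}, it also adds a factor of at most $1-y(u)$ to the product. With $a=|A_v|/n_v$, the fixation thus multiplies $\Phi$ by at most
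\begin{equation}\label{gain}
(1-y(u))\,\e^{ay(u)}\leq\frac{1-y(u)}{1-ay(u)}\leq1-(1-a)\,y(u)=1-\frac{\xi_v}{n_v}\,y(u).
\end{equation}
Now let Breaker delete a child of $v$, and let $Y$ be the sum of $y$ over the external children of $v$ that remain. The deletion multiplies $\Phi$ by at most $\e^{Y/n_v}$. Maker chooses uniformly among at most $\xi_v$ nodes, so by \eqref{gain} her expected factor is at most $1-Y/n_v$. The product of the two bounds is at most $1$. If no sibling remains, then $Y=0$, and \eqref{gain} shows that her arbitrary move does not increase $\Phi$.
\end{proof}

We will apply this to functions supported on nodes whose families are close to typical in all generations.

\begin{lemma}\label{regular}
Let $0<\delta<\frac14$ and $d_0\geq2$. For each $d\geq d_0$, let $K(d)$ be a finite set of integers $k\geq d_0$ with
\[\sum_{k\in K(d)}\exp(-\delta^2d\,t_k/4)\leq\delta.\]
Then $T$ contains a set $R$ of nodes, each having at least $d_0$ children, such that:
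\begin{enumerate}[(a)]
\item $\Prob(\rt\in R\mid\xi_\rt=d)\geq1-\delta$ for all $d\geq d_0$ with $p_d>0$;
\item for every $v\in R$ and $k\in K(\xi_v)$, at least $(1-2\delta)\,\xi_vt_k$ children $u$ of $v$ satisfy $u\in R$ and $\xi_u\geq k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $R_0=\{v:\xi_v\geq d_0\}$. Let $R_{i+1}$ be the set of $v\in R_0$ that meet the requirements in (b) when children are counted in $R_i$. These sets decrease, and $R_0$ satisfies (a). Suppose that $R_i$ does. Given $\xi_\rt=d$, the number of children $u\in R_i$ with $\xi_u\geq k$ then dominates $\mathrm{Bin}(d,(1-\delta)t_k)$. By Chernoff's bound it is less than $(1-\delta)^2d\,t_k$ with probability at most $\exp(-\delta^2d\,t_k/4)$. A union bound gives (a) for $R_{i+1}$. The set $R=\bigcap_iR_i$ inherits (a), and it satisfies (b) because families are finite.
\end{proof}

\section{The same labels for both players}\label{sym}
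The strategy in Lemma \ref{clean} needs the position of a node only at the moment of deleting it. If the position becomes public at exactly that moment, Maker learns it too late. Labels that are fixed in advance can achieve this timing.

\begin{proposition}\label{public}
Adopt the narrow convention. For every score there is a symmetric regime in which Breaker has a strategy that wins with probability at least $\Prob(\cE\text{ is finite})$.
\end{proposition}

\begin{proof}
For a node $v$ and a finite set $S\subset\IN$, define a message $m(v,S)$ as follows. If $u_{|S|+1}(v)$ exists and all $vi$ with $i\in S$ are idle nodes of $T$, it is the position of $u_{|S|+1}(v)$. Otherwise it is $0$. For every address $v$ and every $S$, take independent keys $a(v,S)$ and $b(v,S)$ that are uniform on $\mathbb{R}/\mathbb{Z}$, and put
\begin{equation}\label{cipher}
c(v,S)=\frac{1}{m(v,S)+2}+a(v1,S)+\sum_{i\in S}b(vi1,S)\pmod 1.
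\end{equation}
The label of $v$ is $I(v)=\big(a(v,S),b(v,S),c(v,S)\big)_S$.

Call $c(v,S)$ together with the keys in \eqref{cipher} a \emph{block}. Different blocks are disjoint. Given the marked tree they are independent, and any proper subset of a block consists of independent uniform variables. We may therefore generate the labels during play. Each variable is fresh noise when it is displayed, except for the last member of a block, which is computed from the message. Apart from noise, the players learn exactly the messages of the completed blocks.

The block of $(v,S)$ is complete when $v$ and all $vi$ with $i\in S$ are internal and are not leaves. The messages with $S=\emptyset$ disclose which internal nodes have a branching child, and hence which internal nodes are idle. Idle nodes are not leaves, by the narrow convention. So if an internal node $v$ has $j$ internal idle children, its messages disclose the positions, or the non-existence, of $u_1(v),\dots,u_{j+1}(v)$, and nothing more.

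This lets Breaker follow rules (i) and (ii). Whenever it is Maker's turn, every node whose position has been disclosed has already been played. Once the noise is fixed along with her private randomness, \eqref{blind} holds, and the proof of Lemma \ref{clean} applies.
\end{proof}

\section{Thresholds for particular distributions}
\subsection{One-or-many offspring}
When the branching nodes have a common large number of children, the two strategies match asymptotically.

\begin{theorem}\label{oom}
Let $n\geq2$ and $p_n=r=1-p_0-p_1$.
\begin{enumerate}[(a)]
\item If $nr^2<2(1-r)^2$, then $\pB=1$.
\item If $n\to\infty$ and $nr^2\to2c\in(0,\infty)$, then $(1-\pB)/r$ converges to the largest solution $\zeta$ of $1-\zeta=\e^{-c\zeta}$.
\end{enumerate}
For $p_0=0$, both statements also hold in a suitable symmetric regime.
\end{theorem}

\begin{proof}
Take the score $D(v)=U_v$. If the root is not branching, then $\cE=\{\rt\}$. Otherwise $\cE$ is a GW-tree, because the exposure of a branching node does not depend on anything strictly below it. Lemma \ref{expose} applies with $s=r(1-U_u)$ and bounds the mean offspring number of $\cE$ by $nr^2/(2\iota)$. Since $\iota\geq(1-r)^2$, part (a) follows from Lemma \ref{clean}.

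For (b), let $K$ and $L$ be the numbers of branching and of idle children of a branching node. Then $K/(nr)\to1$ and $L/n\to1$ in probability, so we may assume $K\leq L$. Let $\sigma_{(1)}<\dots<\sigma_{(L)}$ be the $\sigma$-values of the idle children. Given these, the nodes $u_2,\dots,u_K$ are exposed independently with probabilities $\sigma_{(1)},\dots,\sigma_{(K-1)}$. Given $K$ and $L$, the variable $\sigma_{(j)}$ has mean $j/(L+1)$ and standard deviation at most $\sqrt j/(L+1)$. The sum of the exposure probabilities therefore tends to $c$ in probability, and the largest of them tends to $0$.

It follows that the offspring distribution of $\cE$ converges to $\mathrm{Poi}(c)$. For $0\leq z<1-\zeta$, its generating function at $z$ eventually exceeds $z$, and then so does its extinction probability. Lemma \ref{clean} gives $\limsup\,(1-\pB)/r\leq\zeta$.

For the lower bound we may assume $\zeta>0$. Fix $0<z<\zeta$, so that $1-z>\e^{-cz}$, and take $\delta$ so small that $1-z>\e^{-(1-2\delta)^2cz}$. For large $n$, Lemma \ref{regular} applies with $d_0=n$ and $K(d)=\{n\}$. Set $x=z$ on $R$ and $x=0$ elsewhere. For $v\in R$, let $A_v$ consist of $N=\lceil(1-2\delta)nr\rceil$ children in $R$, and otherwise let $A_v=\emptyset$. For $v\in R$ we get
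\[\frac{Q(A_v)}{\xi_v+|A_v|}=\frac{z\binom N2}{n+N}\longrightarrow(1-2\delta)^2cz.\]
So \eqref{sub} holds for large $n$, and Lemma \ref{sibling} yields $1-\pB\geq(1-\delta)\,rz$. Let $\delta\to0$ and $z\to\zeta$.

For the last assertion, use Proposition \ref{public} in place of Lemma \ref{clean}, together with \eqref{sandwich}.
\end{proof}

\begin{example}
Let $p_n=r=1-p_1$. Without information, Maker has a chance if and only if $r>1/(n-1)$. With full information, she needs a binary subtree in the tree of branching nodes, whose offspring distribution is $\mathrm{Bin}(n,r)$. The critical $r$ is then asymptotic to $\lambda_{\mathrm c}/n$, where $\lambda_{\mathrm c}=3.3509\dots$ is the Poisson threshold computed in \cite{V}. For instance, if $n=10^6$ and $r=10^{-3}$, a branching node has on average a thousand branching children. Yet Breaker wins almost surely in a symmetric regime.
\end{example}

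\subsection{Poisson, geometric and binomial offspring}
Maker's wasted moves also matter when families are small. They let Breaker win slightly beyond the point where binary subtrees appear. Recall $f$ from \eqref{f}.

\begin{theorem}\label{gap}
Consider an offspring distribution with $p_1>0$, $t_3>0$ and $f(y)\leq y$ on $[0,1]$, and let $M\geq2$. Every distribution with $\IE\xi^3\leq M$ that is close enough to it in total variation admits a symmetric regime in which Breaker wins almost surely.
\end{theorem}

\begin{proof}
We use the narrow convention. In a small neighborhood of the given distribution, $p_1$, $1-p_1$ and some fixed $p_k$ with $k\geq3$ are bounded away from $0$. Moreover $1-t_2-\iota=(p_0+p_1)(1-p_1)$, and $g'',g'''\leq M$ on $[0,1]$. So there are constants $C,b>0$ and $0<\delta<\frac12$ such that, throughout this neighborhood and for $0\leq y\leq t_2$,
\begin{equation}\label{constants}
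\frac{g'''(1-y)}{g''(1-y)}\leq C,\qquad\frac{g''(1-y-\iota)}{g''(1-y)}\leq1-2\delta,
\end{equation}
and such that with probability at least $b$ a node is branching and has no branching child. Put $K=2C/\delta$ and $\epsilon=b\,\e^{-K}/(2M)$. We have $f(y)\leq My^2/2\leq y$ for $y\leq2/M$, and $f$ changes by at most the total variation distance. After shrinking the neighborhood, we may thus assume
\begin{equation}\label{below}
(1-\epsilon)f(y)<y\quad\text{for }0<y\leq1.
\end{equation}

Color each node red independently with probability $\epsilon$. Let $D_2(v)$ be the second largest score among the children of $v$, and let $D$ be the minimal nonnegative solution of
\[D(v)=\begin{cases}0&\text{if $v$ is not branching,}\\
1+D_2(v)&\text{if $v$ is not red and has at least two branching children,}\\
U_v&\text{otherwise.}\end{cases}\]
If $D(v)=\infty$, then $v$ is the root of an infinite binary tree without red nodes. The probability of the latter event is a fixed point of $(1-\epsilon)f$, and so is $0$ by \eqref{below}. The score of a branching node is therefore an integer plus one of the variables $U_w$. In particular, its distribution has no atoms.

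Let $G(x)=\Prob(D(\rt)>x)$ and $Y(v)=G(D(v))$. On the event that $v$ is branching, $Y(v)$ has density $1$ on $(0,t_2)$. With $\phi(v)=\e^{-KY(v)}$, we claim that for branching $v$
\begin{equation}\label{contract}
\IE\Big[\sum_{u\text{ exposed child of }v}\phi(u)\ \Big|\ D(v)\Big]\leq\Big(1-\frac\delta2\Big)\,\phi(v).
\end{equation}

Suppose first that $D(v)=x>1$. Then $u_2(v)$ has score $x-1$, and its $Y$-value is $y=G(x-1)\geq Y(v)$. The conditional probability of $\xi_v=n$ is $n(n-1)p_n(1-y)^{n-2}/g''(1-y)$. Given $n$, the children other than $u_1(v)$ and $u_2(v)$ are independent and conditioned to have a score below $x-1$. The second ratio in \eqref{constants} is the probability that none of them is idle. If one is idle, $u_2(v)$ is exposed with probability at most $\frac12$. So $u_2(v)$ is exposed with probability at most $1-\delta$. The first ratio in \eqref{constants} is the intensity on $(y,t_2)$ of the $Y$-values of $u_3(v),u_4(v),\dots$ The left side of \eqref{contract} is thus at most
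\[(1-\delta)\,\e^{-Ky}+C\int_y^\infty\e^{-Kz}\,dz=\Big(1-\frac\delta2\Big)\,\e^{-Ky}\leq\Big(1-\frac\delta2\Big)\,\phi(v).\]

Suppose next that $D(v)\in(0,1)$. The density of $D(v)$ on this interval is a constant that is at least $b$, and $v$ can have exposed children only if it is red. The left side of \eqref{contract} is then at most $\epsilon\mu/b\leq\e^{-K}/2\leq\phi(v)/2$. This proves the claim.

Whether $v$ belongs to $\cE$ depends on the marked tree $T_v$ only through $D(v)$, and does not depend on the $\sigma$-values below $v$. By \eqref{contract}, the expected sum of $\phi$ over generation $n$ of $\cE$ is at most $(1-\delta/2)^n$. As $\phi\geq\e^{-K}$, the tree $\cE$ is almost surely finite, and Proposition \ref{public} completes the proof.
\end{proof}

\begin{corollary}\label{standard}
Consider the Poisson family, the geometric family on $\IN$ or on $\IN_0$, or $\mathrm{Bin}(n,r)$ with fixed $n\geq3$. There is a nonempty open interval of parameters on which $\pN<1$ and $\pF<1$, while $p=1$ in some symmetric regime.
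\end{corollary}

\begin{proof}
Each family is stochastically ordered, and the fully revealed game has its critical parameter in the interior of the parameter range \cite[Section 4]{V}. Where $\pF=1$ we have $f(y)\leq y$ on $[0,1]$, and by continuity this also holds at the critical parameter. Theorem \ref{gap} covers a neighborhood of that parameter. On one side of it $\pF<1$, so $f$ has a fixed point $y>0$. Markov's inequality, which is strict because $p_1>0$, gives $y=f(y)<\mu y/2$. Hence $\mu>2$ and $\pN<1$.
\end{proof}

\section{Conditions for Maker to have a chance in every regime}
For $\gamma>1$ and an integer $d\geq2$, put
\[\Theta_\gamma(d)=\sum_{d\leq k\leq d^\gamma}t_k^{\,2}.\]
The exponent $2$ will be the borderline, for the following reason. If $t_k$ is roughly $k^{-1/2}$, the children of a typical node with $d$ children have offspring numbers up to about $d^2$. Two children beyond that range make their parent exceptional, and Breaker can give priority to deleting the parent.

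\begin{theorem}\label{general}
\begin{enumerate}[(a)]
\item For $1<\gamma<2$ and $\theta>2$ there is $d_*=d_*(\gamma,\theta)$ such that $\pB<1$ whenever $\Theta_\gamma(d)\geq\theta$ for some $d\geq d_*$.
\item If $\liminf_{d\to\infty}\Theta_\gamma(d)>2/\e$ for some $1<\gamma<2$, then $\pB<1$.
\item For $\gamma>2$ and $0<\theta<2/\e$ there is $\epsilon=\epsilon(\gamma,\theta)>0$ such that $\pB=1$ whenever $t_2\leq\epsilon$ and $\Theta_\gamma(d)\leq\theta$ for all $d\geq2$. If in addition $p_0=0$, then $p=1$ in some symmetric regime.
\end{enumerate}
\end{theorem}

We derive two consequences before turning to the proof.

\begin{corollary}\label{universal}
There are absolute constants $c,C>0$ such that $\sup_{d\geq2}\Theta_2(d)<c$ implies $\pB=1$, and $\sup_{d\geq2}\Theta_2(d)>C$ implies $\pB<1$.
\end{corollary}

\begin{proof}
The first claim follows from (c), since $t_2^2\leq\Theta_2(2)$ and $\Theta_4(d)\leq\Theta_2(d)+\Theta_2(d^2)$. The second follows from (a), since $\Theta_2(d)\leq\Theta_{3/2}(d)+\Theta_{3/2}(\lceil d^{3/2}\rceil)$ and $\Theta_2(d)>C$ forces $d>\sqrt C$.
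\end{proof}

\begin{corollary}\label{tail}
Let $c_*=\sqrt{2/(\e\ln2)}=1.030\dots$ If $\liminf_kt_k\sqrt{k\ln k}>c_*$, then $\pB<1$. For each $0<c<c_*$ there is $\epsilon>0$ such that $\pB=1$ whenever $t_k\leq\min\{\epsilon,\,c/\sqrt{k\ln k}\}$ for all $k\geq2$.
\end{corollary}

\begin{proof}
Use $\int_d^{d^\gamma}\frac{dx}{x\ln x}=\ln\gamma$. The first claim follows from (b) with $\gamma$ slightly below $2$. In the second case $\Theta_\gamma(d)\leq\epsilon^2+c^2\ln\gamma$, and (c) applies with $\gamma$ slightly above $2$.
\end{proof}

The constant $2$ in (a) cannot be lowered, since the distributions in Theorem \ref{oom} have $\Theta_\gamma(\lceil n^{1/\gamma}\rceil)\sim nr^2$. The tails $t_k=\min\{\epsilon,\,c/\sqrt{k\ln k}\}$ with $c$ near $c_*$ show that $2/\e$ cannot be replaced, in (b) or in (c), by a better constant valid for all admissible $\gamma$.

\subsection{The conditions for Maker}
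Parts (a) and (b) come from one criterion for finite matrices.

\begin{lemma}\label{matrix}
Let $1<\gamma<2$, $\frac12<\alpha<\frac1\gamma$ and $\Lambda>2$. There are $\delta>0$ and $d_*$, depending only on these numbers, with the following property. Put $w_k=\min\{t_k,\delta\}^2$ if $t_k\geq k^{-\alpha}$, and $w_k=0$ otherwise. If $d_*\leq d_0\leq d_1$ and the matrix
\[W=\big(w_k\,\mathbf 1_{\{k\leq d^\gamma\}}\big)_{d_0\leq d,\,k\leq d_1}\]
has spectral radius at least $\Lambda$, then $\pB<1$.
\end{lemma}

\begin{proof}
Choose $0<\delta<\frac14$ with
\[\kappa:=\frac{\Lambda\,(1-3\delta)^2}{2\,(1+2\delta)}>1.\]
For $d\geq d_0$, let $K(d)$ be the set of $k\in[d_0,d_1]$ with $k\leq d^\gamma$ and $w_k>0$. It has at most $d^\gamma$ elements, and each satisfies $d\,t_k\geq d^{1-\alpha\gamma}$. If $d_*$ is large, Lemma \ref{regular} therefore provides a set $R$. We may also assume $\delta d\geq1$ and $\delta d\sqrt{w_k}\geq1$ for all $d\geq d_0$ and $k\in K(d)$.

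Let $(m_k)$ be a nonnegative eigenvector of $W$ for its spectral radius. It is nondecreasing, because the rows of $W$ increase with $d$. Define $\phi(k)=0$ for $k<d_0$, $\phi(k)=km_k$ for $d_0\leq k\leq d_1$, and $\phi(k)=\phi(d_1)$ for $k>d_1$. Then $\phi(k)-\phi(k-1)\geq m_k$ on $[d_0,d_1]$. For a small $\eta>0$, set $x(v)=\eta\,\phi(\xi_v)$ on $R$. Outside $R$, set $x(v)=0$ and $A_v=\emptyset$.

Let $v\in R$ have $d$ children. Among its children in $R$, let $A_v$ consist of the $\lceil\delta d\rceil$ with the most offspring, or of all of them if there are fewer. Let $N_k$ be the number of $u\in A_v$ with $\xi_u\geq k$. For $k\in K(d)$ we have $N_k\geq(1-2\delta)\,d\sqrt{w_k}$, and so $N_k-1\geq(1-3\delta)\,d\sqrt{w_k}$. Consequently
\begin{align*}
Q(A_v)&=\eta\sum_k\big(\phi(k)-\phi(k-1)\big)\binom{N_k}{2}\\
&\geq\eta\,(1-3\delta)^2\,\frac{d^2}{2}\sum_{k\in K(d)}w_km_k\ \geq\ \eta\,(1-3\delta)^2\,\frac{d^2}{2}\,\Lambda\,m_{\min\{d,d_1\}}.
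\end{align*}
Since $\xi_v+|A_v|\leq(1+2\delta)\,d$, the fraction in \eqref{sub} is at least $\kappa\,x(v)$. For small $\eta$ we have $\e^{-\kappa z}\leq1-z$ on $[0,\eta\phi(d_1)]$, so \eqref{sub} holds.

Finally, $Wm\neq0$, so $w_km_k>0$ for some $k$. With positive probability the root has at least $k$ children and lies in $R$. Then $x(\rt)>0$, and Lemma \ref{sibling} gives $\pB<1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{general} (a) and (b)]
Fix $\alpha\in(\frac12,\frac1\gamma)$. Note that $\sum_kk^{-2\alpha}$ converges.

(a) Apply Lemma \ref{matrix} with some $\Lambda\in(2,\theta)$, and let $d$ be large with $\Theta_\gamma(d)\geq\theta$. If $t_d\leq\delta$, take $d_0=d$ and $d_1=\lfloor d^\gamma\rfloor$. All rows of $W$ are then equal, and its spectral radius is
\[\sum_{k=d_0}^{d_1}w_k\geq\theta-\sum_{k\geq d}k^{-2\alpha}\geq\Lambda.\]
If $t_d>\delta$, take $d_0=\lceil d/2\rceil$ and $d_1=d$. All entries of $W$ then equal $\delta^2$, and its spectral radius is at least $\delta^2d/2\geq\Lambda$.

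(b) Choose $\theta$ with $2/\e<\theta<\liminf_d\Theta_\gamma(d)$. For $0<b<1$, put $a=b\cot b$ and $\Lambda=\theta\,\e^a\sin(b)/b$. As $b\to0$ we have $\Lambda\to\theta\e$, so we can fix $b$ with $\Lambda>2$. Since $a+ib=b\,\e^{ib}/\sin b$,
\[\int_{-\infty}^{y+1}\e^{az}\sin(bz)\,dz=\frac\Lambda\theta\,\e^{ay}\sin(by).\]
Let $\psi(y)=\e^{ay}\sin(by)$ on $[0,\pi/b]$ and $\psi=0$ elsewhere. The integral above over $(-\infty,0)$ is negative, and its integrand is nonpositive on $[\pi/b,\pi/b+1]$. Hence
\begin{equation}\label{sine}
\theta\int_0^{y+1}\psi(z)\,dz\geq\Lambda\,\psi(y)\quad\text{for all }y\geq0.
\end{equation}

Take $\delta$, $d_*$ and $w_k$ from Lemma \ref{matrix}. As $t_k\to0$, we can choose $d_0\geq d_*$ such that $\sum_{d<k\leq d^\gamma}w_k\geq\theta$ for all $d\geq d_0$. Starting at $0$, lay out consecutive intervals $J_{d_0},J_{d_0+1},\dots$, where $J_k$ has length $w_k/\theta$. Their total length is infinite, so the intervals up to some index $d_1$ cover $[0,\pi/b]$. Let $z_k$ be the average of $\psi$ over $J_k$, with $z_k=0$ if $w_k=0$.

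For $y\in J_d$, the intervals $J_k$ with $k\leq d^\gamma$ cover $[0,y+1]$. By \eqref{sine}, this gives $(Wz)_d\geq\Lambda\,\psi(y)$. Averaging over $y$ yields $Wz\geq\Lambda z$. As $z$ is nonnegative and nonzero, the spectral radius of $W$ is at least $\Lambda$.
\end{proof}

\subsection{The condition for Breaker}
\begin{proof}[Proof of Theorem \ref{general} (c)]
Fix $\beta\in(2,\gamma)$ and $a\in(2/\beta,1)$. Throughout, $o(1)$ refers to $\epsilon\to0$ and is uniform in the offspring distribution and in $x$. For $k\geq2$, the sum $\Theta_\gamma(\lceil\sqrt k\rceil)$ contains at least $k/2$ terms of size at least $t_k^2$. As $\theta<1$, it follows that
\[t_k\leq\tau(k),\qquad\text{where }\tau(x)=\min\{\epsilon,\sqrt{2/x}\}.\]

\emph{Step 1: The score.} Let $X_v=\xi_v-U_v$, write $X=\xi-U$ for a generic copy, and put $G(x)=\Prob(X>x)$. Then $G\leq\tau$ on $[1,\infty)$. Let $D(v)=0$ if $v$ is not branching, and otherwise
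\[D(v)=\max\big\{X_v,\ D_2(v)^{1/\beta}\big\},\]
where $D_2(v)$ is again the second largest score of a child. We take the increasing limit of the iteration started from $D=0$. Branching nodes have scores above $1$.

Let $s_i(x)$ be the probability that the $i$-th iterate exceeds $x\geq1$. Since $X\leq x$ implies $\xi\leq2x$, and $k\,\tau(k)$ increases with $k$,
\[s_{i+1}(x)\leq G(x)+s_i(x^\beta)^2\sum_{2\leq k\leq2x}(k-1)\,t_k\leq G(x)+4x^2\,\tau(x)\,s_i(x^\beta)^2.\]
Suppose that $s_i\leq2\tau$. From $\tau(y)^2\leq\epsilon^{2-2a}(2/y)^a$ we see that the last term is at most
\[\Delta(x):=32\,\epsilon^{2-2a}\,x^{2-a\beta}\,\tau(x).\]
For small $\epsilon$ we have $\Delta\leq\tau$, and so $s_{i+1}\leq G+\Delta\leq2\tau$. By induction this holds for all $i$. The function $s=G+\Delta$ is positive, continuous and nonincreasing, and we obtain
\begin{equation}\label{scoretail}
\Prob(D(\rt)\geq x)\leq s(x)\leq2\tau(x)\quad\text{for }x>1.
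\end{equation}
In particular, all scores are finite.

\emph{Step 2: A test function.} For $x\geq1$ put
\[h(x)=\exp\Big(-\frac1\theta\sum_{2\leq k\leq\lceil x\rceil}t_k^{\,2}\Big),\qquad\rho(x)=s(x)\,h(x).\]
Both functions are nonincreasing. We claim that for $x>1$ and $z=x^{1/\beta}$,
\begin{equation}\label{test}
\IE\big[\xi\,\rho(\max\{X,z\});\ \xi\geq2\big]\leq\Big(\frac{\e\theta}{2}+o(1)\Big)\,h(x).
\end{equation}
Let $d\geq2$ be the least integer with $d^\gamma\geq\lceil x\rceil$. Then $d-1<x^{1/\gamma}+1$, so $d-1\leq\lceil z\rceil$ and $d-1\leq2x^{1/\gamma}$. The assumption $\Theta_\gamma(d)\leq\theta$ gives
\begin{equation}\label{window}
h(z)\leq h(d-1)\leq\e\,h(x).
\end{equation}
Write $\xi=\sum_{k\geq1}\mathbf 1_{\{\xi\geq k\}}$ in \eqref{test}. By \eqref{scoretail} and \eqref{window}, the terms with $k<d$ contribute at most
\[2\e\,h(x)\,\tau(z)\sum_{1\leq k\leq2x^{1/\gamma}}\tau(k)\leq2\e\,h(x)\min\Big\{2\epsilon^2x^{\frac1\gamma},\ 6\,x^{\frac1{2\gamma}-\frac1{2\beta}}\Big\}.\]
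This is $o(1)\,h(x)$, because $\beta<\gamma$.

For $k\geq d$, note that $\{\xi\geq k\}=\{X>k-1\}$ and that $G(X)$ is uniform on $(0,1)$. Hence $\IE[G(X);\,\xi\geq k]=t_k^2/2$, and the $k$-th term is at most
\[h(k)\,\big(\tfrac12t_k^2+\Delta(k-1)\,t_k\big).\]
The definition of $h$ gives $t_k^2\,h(k)\leq\theta\,(h(k-1)-h(k))$. Moreover,
\[\sum_{k\geq2}\Delta(k-1)\,t_k\leq64\,\epsilon^{2-2a}\sum_{j\geq1}j^{1-a\beta}=o(1).\]
So the terms with $k\geq d$ sum to at most $(\theta/2+o(1))\,h(d-1)$. Together with \eqref{window}, this proves \eqref{test}.

\emph{Step 3: The tree $\cE$ is finite.} Let $N_n(v)$ count the nodes $n$ generations below $v$ that can be reached from $v$ through exposed children. Set
\[E_n=\IE\big[\rho(D(\rt))\,N_n(\rt);\ \xi_\rt\geq2\big].\]
The number $N_{n+1}(\rt)$ is the sum of $N_n(u)$ over the exposed children $u$ of the root. If such a child has score $x$, then $D_2(\rt)\geq x$, and so $\rho(D(\rt))\leq\rho(\max\{X_\rt,x^{1/\beta}\})$.

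Condition on $\xi_\rt$ and $U_\rt$, on the marked subtree of the child $u$ in a given position, and on the $\sigma$-values strictly below $u$. This determines $N_n(u)$. If $u$ is branching with score $x$, then by Lemma \ref{expose} and \eqref{scoretail} it is exposed with probability at most $s(x)/\iota$. Summing over positions and applying \eqref{test}, we obtain
\[E_{n+1}\leq\frac{\e\theta/2+o(1)}{\iota}\,E_n.\]
Since $\iota\geq(1-\epsilon)^2$ and $\e\theta<2$, the factor is less than $1$ for small $\epsilon$. As $\rho$ is bounded, $\sum_nE_n$ is finite. As $\rho$ is positive, $\cE$ is almost surely finite. Lemma \ref{clean} and, for $p_0=0$, Proposition \ref{public} complete the proof.
\end{proof}

\section{Further observations and open problems}
The proof of Lemma \ref{clean} allows Maker to know $T^\circ$. Our lower bounds on $\pB$ therefore persist if she is told the tree up to isomorphism. It is enough for Breaker that she cannot tell which edge leads to which subtree.

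For $\mathrm{Poi}(\lambda)$, we have shown that $\pB=1$ for $\lambda$ slightly above $\lambda_{\mathrm c}=3.3509\dots$, but the gap given by the proof is very small. A fixed pairing gives a bound from the other side. Let Maker pair the positions $\{1,2\},\{3,4\},\dots$ in each family and answer a deletion with its partner whenever possible. She wins if the root belongs to the largest set of nodes in which every member has two paired children that are again members. The probability of this is the largest fixed point of $y\mapsto1-\IE(1-y^2)^{\lfloor\xi/2\rfloor}$. At $y=\frac45$ the expectation equals
\[\e^{-\lambda}\big(\cosh\tfrac{3\lambda}5+\tfrac53\sinh\tfrac{3\lambda}5\big)\leq\tfrac43\,\e^{-2\lambda/5},\]
which is below $\frac15$ for $\lambda\geq4.75$. For such $\lambda$, Maker has a chance in every regime. Finding the exact threshold is an open problem.

Two questions about symmetric regimes also remain. Proposition \ref{public} reproduces one class of strategies of an informed Breaker. If $p_0=0$, is the supremum of $p$ over symmetric regimes always equal to $\pB$? At the other end, Theorem \ref{maker} identifies the best symmetric regime for Maker when $p_0=0$. We do not know which symmetric regime maximizes her winning probability when the tree has leaves.

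\end{document}
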